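# Log-Star Many Stages Are Necessary and Sufficient for Stagewise SGD-based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise methods run stochastic gradient descent (SGD) with a fixed learning rate and batch size, and change them only between stages. Stagewise enlargement of batch size (SEBS), due to Zhao, Xie and Li (2020), reduces the training error from $\epsilon_1$ to $\epsilon$ with $O(\sigma^2/(\mu\epsilon))$ gradient computations and about $\log(\epsilon_1/\epsilon)$ stages. We determine how far the number of stages can be reduced. With $S$ stages, the optimal noise term in the computation complexity is $\Theta\big(\frac{\sigma^2}{\mu\epsilon}\log^{(S)}\frac{\epsilon_1}{\epsilon}\big)$, where $\log^{(S)}$ is the $S$-fold iterated logarithm. Hence $\log^*(\epsilon_1/\epsilon)$ stages suffice to match SEBS, and this number is optimal up to an additive constant. The lower bound holds for strongly convex losses with condition number 2. It allows any fixed linear momentum, a new preconditioner in every stage, adaptive stage lengths, and arbitrary restart and output rules. We also prove that $\Omega(\log(\epsilon_1/\epsilon))$ stages are necessary if the method must be optimal at every intermediate accuracy.

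## 1 Introduction

We consider the empirical risk minimization problem
$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f(w;\xi_i).$$
Stagewise SGD solves it in $S$ stages. Stage $s$ starts from a point $\tilde w_s$ and makes $M_s$ updates
$$w_{m+1}=w_m-\eta_sg_m,\tag{1}$$
where $g_m$ is the gradient at $w_m$ of a fresh mini-batch of size $b_s$. We call $\sum_sM_sb_s$ the *computation complexity* and $\sum_sM_s$ the *iteration complexity*.

SEBS (Zhao et al., 2020) keeps the learning rate fixed and multiplies the batch size by $\rho$ after each stage. For constant $\rho$, on $L$-smooth, $\alpha$-weakly quasi-convex problems with the $\mu$-Polyak–Łojasiewicz (PL) property, its two complexities are $O(\frac{\sigma^2}{\alpha^2\mu\epsilon})$ and $O(\frac{L}{\alpha^2\mu}\log\frac{\epsilon_1}{\epsilon})$. This guarantee uses $\log_\rho(\epsilon_1/\epsilon)$ stages, while the neural network experiments in that paper use three. If only $S$ stages are allowed, its computation bound grows by the factor $\rho=(\epsilon_1/\epsilon)^{1/S}$. We ask what the true price of using few stages is.

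Earlier work covers the two ends of this question. The multi-stage methods of Ghadimi and Lan (2013), Hazan and Kale (2014), Aybat et al. (2019) and Yuan et al. (2019) attain the optimal dependence on $\epsilon$ with logarithmically many stages. The standard bound for a single stage loses a factor $\log(\epsilon_1/\epsilon)$ (Needell et al., 2014). More recently, Wang et al. (2026) optimized two-stage batch size schedules within a scaling-law model. To our knowledge, the worst-case dependence on $S$ has not been determined.

There are also lower bounds relating speed to noise amplification for fixed momentum methods on quadratics (Mohammadi et al., 2021). These concern the iterates, whereas a stagewise method may process its observations before it restarts or stops. The difference matters. Averaging removes the noise floor of constant-step SGD on quadratics (Polyak and Juditsky, 1992; Bach and Moulines, 2013), and extrapolation reduces the remaining bias under higher-order smoothness (Dieuleveut et al., 2020). A lower bound on the number of stages has to defeat every such procedure.

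Our contributions are the following. All proofs are in the appendix.

- We give a schedule, tower enlargement of batch size (TEBS), that replaces the factor $(\epsilon_1/\epsilon)^{1/S}$ by $\log^{(S)}(\epsilon_1/\epsilon)$ and keeps the iteration complexity of SEBS.
- Our main result is a matching lower bound for every $S$. It covers SGD, penalty SGD, momentum SGD and preconditioned SGD, with unrestricted computation between stages.
- We prove that the geometric schedule of SEBS uses the optimal order of stages among methods that are efficient at all accuracies simultaneously.

Our hard problem hides its optimum in nested balls. This idea goes back to Nemirovski and Yudin (1983), and Duchi et al. (2018) used nested packings to bound rounds of adaptivity. In our setting the number of adaptive rounds is unlimited. The new ingredient is that *every ball crossed during a stage costs as much as the smallest ball reached in that stage*. Trade-offs of iterated-logarithm form are also known for best-arm identification with few rounds (Agarwal et al., 2017).

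## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. We set
$$\log x=\max\{1,\ln x\},\qquad \log^{(0)}x=x,\qquad \log^{(s)}x=\log\big(\log^{(s-1)}x\big),$$
and $\log^*x=\min\{s\ge1:\log^{(s)}x=1\}$. Mini-batches are drawn independently, uniformly and with replacement. We use the assumptions of Zhao et al. (2020), with a unique optimum $w^*$ and $F^*=F(w^*)$.

**Assumption 1.** $\mathbb E_i\|\nabla f(w;\xi_i)-\nabla F(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 2.** Every $f(\cdot;\xi_i)$ has an $L$-Lipschitz gradient.

**Assumption 3.** $\nabla F(w)^T(w-w^*)\ge\alpha(F(w)-F^*)$ for all $w$.

**Assumption 4.** $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^*)$ for all $w$.

These imply $\|\nabla F(w)\|^2\le2L(F(w)-F^*)$ and the quadratic growth bound $F(w)-F^*\ge\frac\mu2\|w-w^*\|^2$ (Karimi et al., 2016).

Throughout, $0<\alpha\le1$, $\kappa=L/\mu\ge2$, $\sigma>0$ and $0<\epsilon<\epsilon_1$. Let $\mathcal P$ be the class of problems, with any $d$ and $n$, that satisfy Assumptions 1–4 and $F(\tilde w_1)-F^*\le\epsilon_1$ at $\tilde w_1=0$. A $\mu$-strongly convex $F$ satisfies Assumptions 3 and 4.

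## 3 TEBS

### 3.1 Relationship between Batch Size and Stage Length

SEBS returns a uniformly random iterate of each stage, so its bound forgets the initialization only at rate $1/M_s$. We sample from the end of the stage instead, in the spirit of suffix averaging (Rakhlin et al., 2012). Put
$$\eta=\frac{\alpha}{2L},\qquad h=\frac{\alpha\eta\mu}{2}=\frac{\alpha^2}{4\kappa}.$$

**Lemma 1** (One-stage training error). *Run (1) from $\tilde w$ for $T+\lceil1/h\rceil$ steps with learning rate $\eta$ and batch size $b$. Draw $\hat w$ uniformly from $w_{T+1},\dots,w_{T+\lceil1/h\rceil}$. Then*
$$\mathbb E[F(\hat w)-F^*]\le e^{-hT}(F(\tilde w)-F^*)+\frac{\sigma^2}{Lb}.$$

The batch size is thus set by the error at the end of the stage. The error at its beginning affects only the stage length, and only logarithmically. An early stage with a slightly smaller batch can therefore afford an exponentially larger reduction of the error.

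### 3.2 TEBS Algorithm

> **Algorithm 1: TEBS**
>
> Input: $\tilde w_1$, $\epsilon_1$, $\epsilon$, and $1\le S\le\log^*(\epsilon_1/\epsilon)$.
>
> Set $\epsilon_{s+1}=\epsilon\,\big(\log^{(s)}(\epsilon_1/\epsilon)\big)^2$ for $1\le s<S$, and $\epsilon_{S+1}=\epsilon$.
>
> For $s=1,\dots,S$, let $\tilde w_{s+1}$ be the output of the stage in Lemma 1, started from $\tilde w_s$ with
> $$b_s=\Big\lceil\frac{2\sigma^2}{L\epsilon_{s+1}}\Big\rceil,\qquad T_s=\Big\lceil\frac1h\ln\frac{2\epsilon_s}{\epsilon_{s+1}}\Big\rceil.$$
> Return $\tilde w_{S+1}$.

If more than $\log^*(\epsilon_1/\epsilon)$ stages are available, TEBS leaves the rest unused.

### 3.3 Theoretical Analysis about Training Error

**Theorem 1.** *On every problem in $\mathcal P$, the output of TEBS has expected training error at most $\epsilon$. Its iteration complexity is $O(\frac{\kappa}{\alpha^2}\log\frac{\epsilon_1}{\epsilon})$, and its computation complexity is*
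$$O\Big(\frac{\sigma^2}{\alpha^2\mu\epsilon}\log^{(S)}\frac{\epsilon_1}{\epsilon}+\frac{\kappa}{\alpha^2}\log\frac{\epsilon_1}{\epsilon}\Big).$$
*The implied constants are absolute.*

The second term comes from rounding the batch sizes up to integers. With three stages, the factor $\log^{(3)}(\epsilon_1/\epsilon)$ equals 1 whenever $\epsilon_1/\epsilon\le e^{e^e}\approx3.8\times10^6$.

**Remark.** Suppose that $F$ is $\mu$-strongly convex. Then $M$ steps of Nesterov's method with constant parameters and batch size $b$ give expected error at most
$$2(1-\kappa^{-1/2})^M(F(\tilde w)-F^*)+\frac{\sigma^2}{b\sqrt{\mu L}}$$
(Kulunchakov and Mairal, 2020). Keep the targets $\epsilon_s$ above, and take $b_s=\lceil2\sigma^2/(\sqrt{\mu L}\,\epsilon_{s+1})\rceil$ and $M_s=\lceil\sqrt\kappa\ln(4\epsilon_s/\epsilon_{s+1})\rceil$. The same summation gives Theorem 1 with $\alpha=1$ and $\sqrt\kappa$ in place of $\kappa$.

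## 4 Lower Bounds for SGD, Momentum SGD and Preconditioned SGD

### 4.1 Stagewise Methods

Fix a constant $B\ge1$. The *history* of a method consists of its random seed and the values and derivatives of all sampled losses at the points where they were sampled.

**Definition 1.** At the start of each stage, a *stagewise method* uses its history to choose

- a batch size $b$,
- vectors $p_1,p_2,\ldots\in\mathbb R^d$, and
- pairwise commuting symmetric matrices $K_0,K_1,\ldots\in\mathbb R^{d\times d}$.

Its queries in that stage are $w_1=p_1$ and
$$w_{m+1}=p_{m+1}-\sum_{i=1}^m\lambda_{m,i}K_{m-i}\,g_i,\tag{2}$$
where $g_i$ is the gradient at $w_i$ of a fresh mini-batch of size $b$. The scalars $\lambda_{m,i}\in[1/B,1]$, the time at which the stage ends, and all outputs may be arbitrary measurable functions of the current history.

In words, the weight of a gradient within a stage depends only on its age, up to a factor $B$. The following examples have $\lambda_{m,i}=1$ and $p_m=\tilde w_s$.

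| Update within a stage | $K_i$ |
|---|---|
| SGD | $\eta I$ |
| Penalty SGD with coefficient $\gamma$, as in SEBS | $\eta\big(\frac{\gamma}{\gamma+\eta}\big)^{i+1}I$ |
| Momentum SGD with parameter $\beta$, as in mSEBS | $\eta\frac{1-\beta^{i+1}}{1-\beta}I$ |
| SGD with a symmetric preconditioner $H$ | $\eta H$ |

Nesterov's method with constant parameters also has the form (2). Momentum carried over from the previous stage is absorbed in the vectors $p_m$.

Some restriction within a stage is unavoidable, because a continuously decaying learning rate attains the optimal noise term on strongly convex problems without any restart (Stich, 2019).

### 4.2 The Hard Problem

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. Define the absolute constants
$$\delta=\frac{1}{3(1+6\|\varphi'\|_\infty+4\|\varphi''\|_\infty)},\qquad Q=(4/\delta)^2.$$
For unit vectors $u_0,\dots,u_{J-1}$, set
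$$r_0=\sqrt{\epsilon_1/\mu},\quad r_{j+1}=\frac{\delta r_j}{4},\qquad c_0=0,\quad c_{j+1}=c_j+\delta r_ju_j.$$
Let $\Omega_j$ be the closed ball with center $c_j$ and radius $r_j$, and let $\Delta_j=\mu r_j^2=\epsilon_1Q^{-j}$. Define
$$F(w)=\frac{3\mu}{2}\Big[\frac12\|w\|^2-\delta\sum_{j=0}^{J-1}r_j\,\varphi\Big(\frac{\|w-c_j\|^2}{r_j^2}\Big)\,u_j^T(w-c_j)\Big].\tag{3}$$
The losses are $f(w;\xi)=F(w)+\xi^Tw$. The training set is $\{\pm\sigma\zeta_1,\dots,\pm\sigma\zeta_{n/2}\}$ for unit vectors $\zeta_i$, so the empirical risk is $F$.

**Lemma 2.** *The balls are nested, $\mu I\preceq\nabla^2F\preceq2\mu I$, and $w^*=c_J$. The problem belongs to $\mathcal P$. Moreover,*
$$\nabla F(w)=a(w)\,w-\sum_{j<J}\beta_j(w)\,u_j,\tag{4}$$
*where $|a(w)|\le2\mu$, $|\beta_j(w)|\le2\mu r_j$, and $\beta_j(w)=0$ for $w\notin\Omega_j$.*

We draw all $u_j$ and $\zeta_i$ independently and uniformly from the unit sphere. A method *enters* $\Omega_j$ at its first query in that ball. Its *depth* is the largest index of a ball entered so far, or 0 if there is none.

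**Lemma 3** (One-stage computation cost). *There is $c>0$, depending only on $B$, with the following property. For all integers $C,J\ge1$ there are $d$ and $n$ such that, for every stagewise method with at most $C$ gradient computations and at most $J$ outputs, both statements below hold with probability at least $3/4$.*

1. *For every $j<J$, each output made before $\Omega_j$ is entered has training error at least $\Delta_{j+1}/2$.*
2. *Whenever $\Omega_{j-1}$ and $\Omega_j$ are entered in the same stage, at least $c\sigma^2/(\mu\Delta_D)$ gradients are computed between the two entries, where $D$ is the depth at the end of that stage.*

The proof assigns a reaction time $\tau$ to each stage. Moving from one ball to the next takes at least $\tau$ updates. On the other hand, recent noise keeps the queries at distance at least of order $\sigma/(\mu\sqrt{b\tau})$ from all the centers. Since $b$ and $\tau$ are fixed during a stage, the smallest ball sets the price for all of them.

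### 4.3 Theoretical Analysis about One Target Accuracy

**Theorem 2.** *There is a constant $\Gamma$, depending only on $B$, with the following property. Suppose that a stagewise method uses at most $S$ stages and $C$ gradient computations, and has expected training error at most $\epsilon$ on every problem in $\mathcal P$. Then*
$$\log^{(S)}\frac{\epsilon_1}{\epsilon}\le\Gamma\max\Big\{1,\frac{\mu\epsilon C}{\sigma^2}\Big\}.$$
*This remains true if the guarantee is required only when every loss is $\mu$-strongly convex and $2\mu$-smooth, and the gradient noise does not depend on $w$ and has norm $\sigma$.*

Theorems 1 and 2 have the following consequences for fixed $\alpha$ and $B$.

- Whenever $\log^{(S)}(\epsilon_1/\epsilon)>\Gamma$, we have $C\ge\frac{\sigma^2}{\Gamma\mu\epsilon}\log^{(S)}\frac{\epsilon_1}{\epsilon}$. Otherwise the noise term of TEBS already has the classical minimax order $\sigma^2/(\mu\epsilon)$ (Nemirovski and Yudin, 1983). So this term is optimal for every $S$.
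- Computation complexity $O(\sigma^2/(\mu\epsilon))$ requires $\log^*(\epsilon_1/\epsilon)-O(1)$ stages. TEBS attains it with $\log^*(\epsilon_1/\epsilon)$ stages as soon as $\sigma^2/(\mu\epsilon)\ge\kappa\log(\epsilon_1/\epsilon)$.
- No averaging or extrapolation rule makes a bounded number of stages optimal on $\mathcal P$. The positive results on averaging do not apply uniformly to (3), because its third derivatives grow as the balls shrink.

### 4.4 Theoretical Analysis about All Target Accuracies

TEBS needs the final accuracy in advance. The schedule of SEBS does not, and this accounts for its larger number of stages.

For $A\ge1$, call a method *$A$-efficient down to $\epsilon$* if the following holds on every problem in $\mathcal P$. For each $\epsilon'\in[\epsilon,\epsilon_1]$, the same run provides an output with expected error at most $\epsilon'$ within its first $A\sigma^2/(\mu\epsilon')$ gradient computations.

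**Theorem 3.** *There is a constant $\Gamma'$, depending only on $B$, such that every stagewise method with at most $S$ stages that is $A$-efficient down to $\epsilon$ satisfies*
$$S\ge\frac{\log(\epsilon_1/\epsilon)}{\Gamma'\log A}.$$

This bound is tight for fixed $\alpha$ and large $A$ when $\sigma^2\ge L\epsilon_1$. Indeed, take $\rho\ge2$ and use the geometric targets $\epsilon_{s+1}=\epsilon_s/\rho$ of SEBS in the stages of Algorithm 1. This gives $A=O(\alpha^{-2}\rho\log\rho)$ with $\lceil\log_\rho(\epsilon_1/\epsilon)\rceil$ stages.

## 5 Conclusion

For a known target accuracy, the number of stages in SEBS can be reduced from $\log(\epsilon_1/\epsilon)$ to $\log^*(\epsilon_1/\epsilon)$, and by at most a constant beyond that. For all accuracies at once, its logarithmic number of stages is necessary.

Our lower bounds use a very large dimension and do not settle the dependence on $\alpha$. They do not cover variance reduction, which reuses mini-batches, or coordinatewise adaptation within a stage, as in AdaSEBS.

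## References

- A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
- N. S. Aybat, A. Fallah, M. Gürbüzbalaban and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. NeurIPS, 2019.
- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). NeurIPS, 2013.
- A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Annals of Statistics, 2020.
- J. Duchi, F. Ruan and C. Yun. Minimax bounds on stochastic batched convex optimization. COLT, 2018.
- S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM Journal on Optimization, 2013.
- E. Hazan and S. Kale. Beyond the regret minimization barrier. JMLR, 2014.
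- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
- A. Kulunchakov and J. Mairal. Estimate sequences for stochastic composite optimization. JMLR, 2020.
- H. Mohammadi, M. Razaviyayn and M. Jovanović. Robustness of accelerated first-order algorithms for strongly convex optimization problems. IEEE Transactions on Automatic Control, 2021.
- D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. NeurIPS, 2014.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.
- A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.
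- S. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
- J. Wang et al. Fast catch-up, late switching: optimal batch size scheduling via functional scaling laws. arXiv:2602.14208, 2026.
- Z. Yuan, Y. Yan, R. Jin and T. Yang. Stagewise training accelerates convergence of testing error over SGD. NeurIPS, 2019.
- S.-Y. Zhao, Y.-P. Xie and W.-J. Li. Stagewise enlargement of batch size for SGD-based learning. arXiv:2002.11601, 2020.

## Appendix A. TEBS

### A.1 Proof of Lemma 1

Let $X_m=\mathbb E\|w_m-w^*\|^2$ and $Y_m=\mathbb E[F(w_m)-F^*]$. Since $2L\eta=\alpha$,
$$X_{m+1}\le X_m-2\alpha\eta Y_m+\eta^2\Big(2LY_m+\frac{\sigma^2}{b}\Big)=X_m-\alpha\eta Y_m+\frac{\eta^2\sigma^2}{b}.\tag{5}$$
Quadratic growth gives $X_{m+1}\le(1-h)X_m+\eta^2\sigma^2/b$, and hence
$$\frac\mu2X_{T+1}\le e^{-hT}Y_1+\frac{\eta\sigma^2}{\alpha b}.$$
Sum (5) over the last $\lceil1/h\rceil$ steps and use $h/(\alpha\eta)=\mu/2$. We obtain
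$$\mathbb E[F(\hat w)-F^*]\le\frac\mu2X_{T+1}+\frac{\eta\sigma^2}{\alpha b}\le e^{-hT}Y_1+\frac{\sigma^2}{Lb}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Write $\ell_s=\log^{(s)}(\epsilon_1/\epsilon)$. For $1\le s<S$ we have $\ell_s>1$, so $\ell_{s-1}=e^{\ell_s}\ge\max\{2\ell_s,\ell_s^2\}$. Therefore the targets $\epsilon_s$ are nonincreasing and $\sum_{s=1}^{S-1}1/\ell_s\le2$.

Lemma 1 and induction give $\mathbb E[F(\tilde w_{s+1})-F^*]\le\epsilon_{s+1}$. Since $h\le1/4$,
$$M_s\le\frac3h\Big(1+\ln\frac{\epsilon_s}{\epsilon_{s+1}}\Big),\qquad\sum_sM_s\le\frac3h\Big(S+\ln\frac{\epsilon_1}{\epsilon}\Big)=O\Big(\frac{\kappa}{\alpha^2}\log\frac{\epsilon_1}{\epsilon}\Big).$$
Also $\epsilon_s/\epsilon_{s+1}\le\epsilon_s/\epsilon\le\ell_{s-1}^2$, so $M_s\le9\ell_s/h$. Consequently,
$$\sum_sM_sb_s\le\sum_sM_s+\frac{18\sigma^2}{hL\epsilon}\Big(\sum_{s=1}^{S-1}\frac1{\ell_s}+\ell_S\Big)\le\sum_sM_s+\frac{216\,\sigma^2\ell_S}{\alpha^2\mu\epsilon}.\qquad\blacksquare$$

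## Appendix B. Lower Bounds

### B.1 Proof of Lemma 2

Every point of $\Omega_{j+1}$ is within distance $5\delta r_j/4<r_j/2$ of $c_j$. So the balls are nested. Near $\Omega_{j+1}$, the $j$-th summand in (3), including its factor $\delta$, is affine with gradient $c_{j+1}-c_j$. Outside $\Omega_j$ it vanishes.

Let $w\in\Omega_j\setminus\Omega_{j+1}$ with $j<J$, and put $x=(w-c_j)/r_j$. With $\varphi$ and its derivatives evaluated at $\|x\|^2$,
$$\nabla F(w)=\frac{3\mu}{2}\big[(1-2\delta\varphi'\,u_j^Tx)(w-c_j)-\delta r_j\varphi\,u_j\big],$$
$$\nabla^2F(w)=\frac{3\mu}{2}\Big[I-2\delta\varphi'\big(xu_j^T+u_jx^T+(u_j^Tx)I\big)-4\delta\varphi''(u_j^Tx)xx^T\Big].$$
Outside $\Omega_0$ the gradient is $\frac{3\mu}2w$, and on $\Omega_J$ it is $\frac{3\mu}2(w-c_J)$.

Since $\|x\|\le1$, the matrix in brackets is within $1/3$ of $I$. This proves the Hessian bounds and $w^*=c_J$. Substituting $c_j=\sum_{i<j}\delta r_iu_i$ gives (4).

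Finally, $F(0)-F^*\le\mu\|c_J\|^2\le\mu r_0^2=\epsilon_1$, and the gradient noise has norm $\sigma$. $\blacksquare$

### B.2 A Lemma on Random Directions

The next estimate holds simultaneously for all matrices in a space of bounded dimension. We can therefore apply it to matrices that a method chooses adaptively.

**Lemma 4.** *For every $N\ge1$ and $\chi>0$, the following holds for all $d\ge d_0(N,\chi)$. Fix a subspace $V\subseteq\mathbb R^d$ and a linear space $\mathcal A$ of $d\times d$ matrices, both of dimension at most $N$. Let $v_1,\dots,v_q$, with $q\le N$, be independent uniform unit vectors. With probability at least $1-\chi$, all $A_1,\dots,A_q\in\mathcal A$ satisfy*
$$\operatorname{dist}\Big(\sum_iA_iv_i,\,V\Big)^2\ge\sum_i\Big(\frac{\|A_i\|_F^2}{d}-\chi\|A_i\|^2\Big).$$

*Proof.* By Auerbach's lemma, $\mathcal A$ has a basis $(E_k)$ with $\|E_k\|=1$ such that the coordinates of every $A\in\mathcal A$ are at most $\|A\|$ in absolute value. Let $\Pi$ be the orthogonal projection onto $V^\perp$.

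For $\|G\|\le1$ and $i\ne i'$, the moments of the uniform distribution on the sphere give
$$\mathbb E\,v_i^TGv_i=\frac{\operatorname{tr}G}{d},\qquad\operatorname{Var}(v_i^TGv_i)\le\frac2d,\qquad\mathbb E(v_i^TGv_{i'})^2\le\frac1d.$$
Apply this to $G=E_k^T\Pi E_{k'}$, whose trace is within $N$ of $\operatorname{tr}(E_k^TE_{k'})$. For large $d$, Chebyshev's inequality and a union bound over at most $N^4$ choices show that, with probability at least $1-\chi$,
$$\Big|v_i^TE_k^T\Pi E_{k'}v_{i'}-\mathbf 1_{i=i'}\frac{\operatorname{tr}(E_k^TE_{k'})}{d}\Big|\le\frac{\chi}{N^3}\quad\text{for all }i,i',k,k'.$$
On this event, expanding in the basis shows that $\|\Pi\sum_iA_iv_i\|^2$ differs from $\sum_i\|A_i\|_F^2/d$ by at most
$$\frac{\chi}{N^3}\Big(N\sum_i\|A_i\|\Big)^2\le\chi\sum_i\|A_i\|^2.\qquad\blacksquare$$

### B.3 Proof of Lemma 3

Set
$$\omega=\frac{\delta}{4B},\qquad c=\frac{\omega^2}{64B^2},\qquad\chi=\frac{1}{64B^2(C^3+J^2+J)},\qquad N=(C+1)^C(2C+J).$$
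Take $d\ge d_0(N,\chi)$ and $n=8C^2$.

The probability that some pair $\pm\sigma\zeta_i$ is drawn twice is at most $C^2/n=1/8$. At this cost in probability, we may assume that the successive samples are $\sigma z_1,\sigma z_2,\dots$, where the $z_i$ are independent uniform unit vectors, independent of the $u_j$ and of the seed.

We will apply Lemma 4 at most $J^2+J+C^3$ times. The total failure probability is then below $1/4$. The conclusions below hold on the event that all these applications succeed.

**Step 1: the reaction time.** Consider one stage. Choose a common orthonormal eigenbasis of its matrices $K_i$, and write $K_ie=k_i(e)e$ for each basis vector $e$. Define
$$\tau(e)=\min\Big\{q\ge1:\ 2\mu\sum_{i=0}^{q-1}|k_i(e)|>\omega\Big\}\in\{1,2,\dots,\infty\}.$$
Let $\tau$ be the $\lceil d/2\rceil$-th smallest of these values. At least $d/2$ basis vectors have $\tau(e)\ge\tau$, and at least $d/2$ have $\tau(e)\le\tau$.

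Let $\mathcal A$ be the span of all products of at most $C$ matrices from $K_0,\dots,K_{C-1}$, including $I$. Its dimension is at most $(C+1)^C$, and all its elements are diagonal in the chosen basis. For a set of vectors $W$, write $\mathcal A[W]=\operatorname{span}\{Av:A\in\mathcal A,\ v\in W\}$.

**Step 2: the direction $u_j$ is hidden until $\Omega_j$ is entered.** Fix $j<J$. Condition on $u_0,\dots,u_{j-1}$, all the $z_i$, and the seed. This determines $\Omega_j$. It also determines the run of the method on the function obtained from (3) by deleting the summands with index at least $j$.

That function equals $F$ on the open complement of $\Omega_j$. Hence the two runs agree up to and including the choice of the first query in $\Omega_j$. The conditioning therefore determines

- all outputs made before the entry into $\Omega_j$, and
- the stage and step of that entry, if it occurs, together with the parameters $b,(p_m),(K_i)$ of that stage.

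The vector $u_j$ is still uniform.

Let $\hat w$ be an output made before the entry. Apply Lemma 4 to $u_j$, the matrix $\delta r_jI$ and the subspace $\operatorname{span}\{\hat w,c_j\}$. It gives $\|\hat w-c_{j+1}\|\ge\delta r_j/2=2r_{j+1}$. Since $w^*\in\Omega_{j+1}$, we have $\|\hat w-w^*\|\ge r_{j+1}$. Strong convexity now proves statement 1. This step uses Lemma 4 at most $J^2$ times.

**Step 3: passing to the next ball takes $\tau$ updates.** Keep the conditioning of Step 2, and suppose that $\Omega_j$ is entered at step $t$ of some stage. We show that $\Omega_{j+1}$ is not entered at a step $t'<t+\tau$ of that stage.

Suppose that it is. The subspace
$$V=\mathcal A[p_1,\dots,p_C,\ z_1,\dots,z_C,\ u_0,\dots,u_{j-1}]$$
is determined by the conditioning and has dimension at most $N$. By (4), for $i<t'$,
$$g_i\in a_iw_i-\beta_iu_j+\operatorname{span}\{z_1,\dots,z_C,u_0,\dots,u_{j-1}\},$$
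with scalars satisfying $|a_i|\le2\mu$, $|\beta_i|\le2\mu r_j$, and $\beta_i=0$ for $i<t$. Induction in (2) gives $w_m\in V+A_mu_j$ for $m\le t'$. Here $A_m\in\mathcal A$, $A_m=0$ for $m\le t$, and
$$A_{m+1}=-\sum_{i=t}^m\lambda_{m,i}K_{m-i}(a_iA_i-\beta_iI).$$

Let $e$ be a basis vector with $\tau(e)\ge\tau$. When $m+1\le t'$, the sum involves only indices $m-i\le\tau-2$. Hence
$$\|A_{m+1}e\|\le\omega\Big(\max_{i\le m}\|A_ie\|+r_j\Big).$$
By induction, $\|A_{t'}e\|\le2\omega r_j\le\delta r_j/2$.

Let $P$ project onto the span of these basis vectors, and put $G=P(A_{t'}-\delta r_jI)\in P\mathcal A$. Then $\|G\|_F^2/d\ge\delta^2r_j^2/8$ and $\|G\|\le3\delta r_j/2$. Since $c_j\in V$, we have $P(w_{t'}-c_{j+1})\in PV+Gu_j$. Lemma 4, applied to the fixed spaces $PV$ and $P\mathcal A$, yields
$$\|w_{t'}-c_{j+1}\|^2\ge\delta^2r_j^2\Big(\frac18-\frac{9\chi}{4}\Big)>\frac{\delta^2r_j^2}{16}=r_{j+1}^2.$$
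This contradicts $w_{t'}\in\Omega_{j+1}$. The step uses Lemma 4 once for each $j$.

**Step 4: noise keeps the queries away from the centers.** We show that, in every stage, each query $w_t$ with $t>\tau$ satisfies
$$\|w_t-c_j\|^2\ge\frac{c\sigma^2}{\mu^2b\tau}\qquad\text{for all }j\le J.\tag{6}$$

Fix a stage index and integers $1\le q<t\le C$. There are at most $C^3$ choices. Condition on all the $u_j$, the seed, and the samples drawn before step $t-q$ of this stage. This determines the parameters of the stage, and later samples remain independent and uniform. Only the case $q\le\tau<t$ and $tb\le C$ is needed.

Let $\bar\xi_i$ be the mean of the $b$ samples at step $i$. The subspace
$$V=\mathcal A[p_1,\dots,p_C,\ u_0,\dots,u_{J-1},\ \bar\xi_1,\dots,\bar\xi_{t-q-1}]$$
is determined by the conditioning, has dimension at most $N$, and contains every $c_j$. Put $a_l=a(w_l)$. By (2) and (4), for $m\le t$,
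$$w_m\in V+\sum_{i=t-q}^{t-1}H_{m,i}\,\bar\xi_i,$$
where $H_{m,i}\in\mathcal A$, $H_{m,i}=0$ for $m\le i$, and
$$H_{m+1,i}=-\lambda_{m,i}K_{m-i}-\sum_{l=i+1}^m\lambda_{m,l}\,a_lK_{m-l}H_{l,i}\qquad(m\ge i).$$

Take a basis vector $e$ with $\tau(e)=q$, and put $\bar k(e)=\big(\sum_{i<q}k_i(e)^2\big)^{1/2}$. By Cauchy–Schwarz and $q\le\tau$,
$$\bar k(e)\ge\varrho:=\frac{\omega}{2\mu\sqrt\tau}.$$
Let $\nu_m=(e^TH_{m,i}e)_{i=t-q}^{t-1}\in\mathbb R^q$. For $t-q\le m<t$,
$$\nu_{m+1}=-\pi_m-\sum_{l=t-q+1}^m\lambda_{m,l}\,a_l\,k_{m-l}(e)\,\nu_l,$$
where $\pi_m$ has entries $\lambda_{m,i}k_{m-i}(e)$ for $i\le m$ and zeros otherwise. We have $\|\pi_m\|\le\bar k(e)$ and $\|\pi_{t-1}\|\ge\bar k(e)/B$.

In the last sum $m-l\le q-2$, so the absolute values of its coefficients add up to at most $\omega$. Induction gives $\|\nu_m\|\le2\bar k(e)$ for $m\le t$. Therefore
$$\frac{\bar k(e)}{2B}\le\Big(\frac1B-2\omega\Big)\bar k(e)\le\|\nu_t\|\le2\bar k(e).\tag{7}$$

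Let $P_q$ be the matrix that multiplies each basis vector with $\tau(e)=q$ by $\varrho/\bar k(e)\le1$ and annihilates the others. Let $d_q$ be the number of such vectors. By (7),
$$\|P_qH_{t,i}\|\le2\varrho,\qquad\sum_{i=t-q}^{t-1}\|P_qH_{t,i}\|_F^2\ge\frac{d_q\varrho^2}{4B^2}.$$
Apply Lemma 4 with the spaces $P_qV$ and $P_q\mathcal A$ to the $qb$ unit vectors sampled at steps $t-q,\dots,t-1$. Each vector from step $i$ carries the matrix $(\sigma/b)P_qH_{t,i}$. We obtain
$$\|P_q(w_t-c_j)\|^2\ge\frac{\sigma^2\varrho^2}{b}\Big(\frac{d_q}{4B^2d}-4\chi C\Big).$$

The matrices $P_q$ are contractions supported on mutually orthogonal subspaces, and $\sum_{q\le\tau}d_q\ge d/2$. Summing over $q\le\tau$ gives
$$\|w_t-c_j\|^2\ge\frac{\sigma^2\varrho^2}{b}\Big(\frac1{8B^2}-4\chi C^2\Big)\ge\frac{\sigma^2\varrho^2}{16B^2b},$$
which is (6).

**Step 5: the cost.** Suppose that $\Omega_{j-1}$ and $\Omega_j$ are entered in one stage, which ends at depth $D\ge j$. By Step 3, the two entries are at least $\tau$ steps apart. So $\tau$ is finite, and at least $b\tau$ gradients are computed between them.

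The ball $\Omega_D$ is entered in the same stage and no earlier than $\Omega_j$, hence at a step $t>\tau$. By (6), $r_D^2\ge c\sigma^2/(\mu^2b\tau)$. Thus $b\tau\ge c\sigma^2/(\mu\Delta_D)$, which proves statement 2. $\blacksquare$

### B.4 Proof of Theorem 2

If $\epsilon_1/\epsilon<5Q^2$, the claim holds for any $\Gamma\ge5Q^2$. Otherwise, let $J\ge2$ be the largest integer with $\Delta_J\ge5\epsilon$, and run the method on the random problem of Lemma 3.

By Markov's inequality, its error is at most $2\epsilon<\Delta_J/2$ with probability at least $1/2$. So there is an outcome in which this happens and both statements of Lemma 3 hold. By statement 1, the method enters $\Omega_{J-1}$ in this outcome.

Let $D_0=0$, and let $D_s$ be the depth after stage $s$. If fewer than $S$ stages are used, repeat the last depth. Put
$$x_s=\frac{\Delta_{D_s}}{\epsilon}\ge1,\qquad A=\max\Big\{1,\frac{\mu\epsilon C}{\sigma^2}\Big\}.$$
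Then $x_0=\epsilon_1/\epsilon$ and $x_S\le\Delta_{J-1}/\epsilon<5Q^2$.

Statement 2 applies to every $j$ with $D_{s-1}+2\le j\le D_s$. Hence
$$(D_s-D_{s-1}-1)\frac{c\sigma^2}{\mu\Delta_{D_s}}\le C,\qquad\text{so}\qquad D_s-D_{s-1}\le1+\frac{Ax_s}{c}.$$
With $c'=1+(1+1/c)\ln Q$, this gives
$$x_{s-1}=x_sQ^{D_s-D_{s-1}}\le\exp(c'Ax_s).$$
Let $y_s=2c'Ax_s$. Since $y\le e^{y/2}$ for all $y\ge0$,
$$y_{s-1}\le2c'Ae^{y_s/2}\le y_se^{y_s/2}\le e^{y_s}.$$
Thus $\log y_{s-1}\le y_s$ for every $s$, and
$$\log^{(S)}\frac{\epsilon_1}{\epsilon}\le\log^{(S)}y_0\le y_S\le10c'Q^2A.$$
The theorem follows with $\Gamma=10c'Q^2$. By Lemma 2, every problem used here belongs to the restricted class in its last sentence. $\blacksquare$

### B.5 Proof of Theorem 3

Since $S\ge1$, we may again assume $\epsilon_1/\epsilon\ge5Q^2$. Choose $J$ as in B.4, and stop the method before it exceeds $C=\lceil A\sigma^2/(\mu\epsilon)\rceil$ gradient computations. Apply Lemma 3 to its outputs for the targets $\Delta_{j+1}/5$, where $1\le j<J$. Let $\mathcal E$ be the event in that lemma.

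Call $j$ *timely* if $\Omega_j$ is entered within the first $5QA\sigma^2/(\mu\Delta_j)$ gradient computations. The output for the target $\Delta_{j+1}/5$ is made within this budget. By Markov's inequality, its error is below $\Delta_{j+1}/2$ with probability at least $1/2$. Statement 1 therefore gives
$$\mathbb P(\mathcal E\text{ holds and }j\text{ is timely})\ge\frac14.$$
So some outcome in $\mathcal E$ has at least $(J-1)/4$ timely indices.

In this outcome, consider a stage that ends at depth $D$. Let $j$ be a timely index whose ball is entered in this stage. Unless $j$ is the smallest index of a ball entered in the stage, statement 2 gives
$$\frac{c\sigma^2}{\mu\Delta_D}\le\frac{5QA\sigma^2}{\mu\Delta_j},\qquad\text{that is,}\qquad D-j\le\log_Q\frac{5QA}{c}.$$
Each stage thus accounts for at most $2+\log_Q(5QA/c)$ timely indices, and
$$S\Big(2+\log_Q\frac{5QA}{c}\Big)\ge\frac{J-1}{4}.$$
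Since $J\ge2$ and $\epsilon_1/\epsilon<5Q^{J+1}$, we have $\log(\epsilon_1/\epsilon)=O(J-1)$. This proves the theorem. $\blacksquare$
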